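# Sharp Dimension Bounds for Discretized Best ϕ-Entropy Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Best ϕ-entropy estimates that match the trigonometric moments of degree at most $n$ on the $d$-torus are studied when they must also lie in a finite-dimensional space chosen in advance. For strictly convex, superlinear, doubling ϕ, step functions on $m^d$ equal pixels, $m=m_n>2n$, recover every finite-entropy density bounded away from zero if and only if $\liminf\phi(m^3/n^3)/(mn^{d-1})>0$. For the Boltzmann–Shannon entropy this means dimension of order $n^{d(d+2)/2}(\log n)^{-d/2}$, and no sequence of linear spaces achieves a smaller order. On the circle, for the Boltzmann–Shannon and superlinear power entropies, dropping the lower bound on the density forces exponential dimension. The critical exponent is found exactly in terms of the permitted measure of the zero set.**

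***Index Terms*—Entropy functionals, moment problems, discretization, norm convergence, lower bounds.**

## I. INTRODUCTION

Let $\phi:[0,\infty)\to\mathbb R$ be continuous, strictly convex, superlinear and doubling. The last two conditions mean
$$\lim_{u\to\infty}\frac{\phi(u)}u=\infty,\qquad \limsup_{u\to\infty}\frac{\phi(2u)}{\phi(u)}<\infty. \tag{1}$$
Let $S=\mathbb R^d/\mathbb Z^d$ carry Lebesgue measure $\mu$. A *density* is a nonnegative, nonzero $x\in L_1(S)$, and its ϕ-entropy is $I_\phi(x)=\int\phi(x)\,d\mu$.

Write $\mathcal T_n$ for the real trigonometric polynomials of degree at most $n$ in each variable. The moments of an unknown density $x$ with $I_\phi(x)<\infty$ determine the sets
$$B_n=\Big\{y\in L_1:\ y\ge0,\ \int (y-x)T=0\ \text{ for all }T\in\mathcal T_n\Big\},$$
which decrease to $A=\{x\}$.

Borwein and Lewis [2] proved that the minimizers of the Boltzmann–Shannon functional on such sets converge in $L_1$. Teboulle and Vajda [9] extended this to ϕ-entropies and to approximations from either side: each convex constraint set may contain $A$ or be contained in $A$, provided the optimal values converge. Related results are due to Visintin [11] and to Borwein and Lewis [3].

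A discretized computation approximates from both sides at once. Keeping finitely many moments enlarges $A$ to $B_n$, and keeping finitely many unknowns shrinks $B_n$. The problem becomes
$$(P_n)\qquad \text{minimize } I_\phi(y)\ \text{ subject to }\ y\in A_n:=B_n\cap V_n,$$
where the *trial space* $V_n\ne\{0\}$ is a finite-dimensional subspace of $L_1$ that does not depend on $x$. We say that $(V_n)$ *recovers* $x$ if $A_n\ne\emptyset$ for all large $n$ and the solutions $x_n$ satisfy
$$I_\phi(x_n)\to I_\phi(x),\qquad \|x_n-x\|_1\to0 .$$
The first relation is Assumption 1 of [9], and the second is the conclusion of its main theorem.

We determine how large $V_n$ must be for that theorem to extend to $(P_n)$. For densities bounded away from zero, Theorem 1 gives a necessary and sufficient condition on uniform pixel spaces, for every ϕ as above. If the condition fails but the pixel side is $o(1/n)$, the estimates can exist for all $n$ and still diverge (Theorem 2). For the Boltzmann–Shannon entropy, the lower bound holds for arbitrary trial spaces (Theorem 3). Theorem 4 treats densities with zeros on the circle, for this entropy and for the powers $u^a-u$, $a>1$.

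For example, with $d=1$ and $\phi(u)=u\log u$, the requirements are as follows.

| Finite-entropy densities to be recovered | Critical dimension, over all trial spaces |
|---|---|
| bounded away from zero | of order $n^{3/2}/\sqrt{\log n}$ |
| positive almost everywhere | exponential in $n$, at any positive rate |
| positive on at least half of the circle | exponential, with critical base $1+\sqrt2$ |
| all | superexponential |

The closest quantitative result we know is that of Tanaka and Toda [8], who refine the grid with the moments held fixed and assume feasibility. Feasibility itself is related to positive quadrature on prescribed nodes. Wilson [12] found that order $n^2$ equidistant nodes are needed for algebraic degree $n$ and constant weight. Glaubitz [5] treats Riemann integrable, almost everywhere positive weights, without an explicit bound on the number of nodes. In Tchakaloff-type results (see [7] for recent work) the nodes may depend on the measure. We know of no earlier sharp bound for $(P_n)$, and of no earlier nontrivial lower bound valid for arbitrary trial spaces.

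Section II fixes the examples and notation. Section III proves a sufficient condition for recovery. Sections IV and V construct the matching counterexamples.

## II. EXAMPLES OF ENTROPIES AND TRIAL SPACES

The main examples satisfying (1) are
$$\phi_1(u)=u\log u,\qquad \phi_a(u)=u^a-u\quad(a>1).$$
Adding a constant to ϕ affects none of our statements. In the proofs we therefore assume $\phi\ge1$, so that
$$u+\phi(0)+\phi(2u)\le C\phi(u),\qquad u\ge0. \tag{2}$$
The positive constants $C,c$ may depend on $d$, ϕ and the fixed function under discussion, but not on $n$ or $m$. For $s\in S$, $|s|$ is the largest distance from a coordinate of $s$ to $\mathbb Z$.

For any trial space, let $\Gamma_n$ be the set of functions in $L_1$ whose moments of degree at most $n$ agree with those of a nonnegative element of $V_n$. Thus $A_n\neq\emptyset$ exactly when $x\in\Gamma_n$. The set $\Gamma_n$ is a convex cone. It is closed, because $V_n$ is finite-dimensional and the norm of a nonnegative function is one of its moments.

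*Example 1:* Let $m>2n$ be an integer and put
$$h=1/m,\qquad r=m/n .$$
Partition $S$ into cubes $Q_j$ of side $h$ centered at the points $q_j$ of $h\mathbb Z^d/\mathbb Z^d$. The *pixel space* consists of the functions constant on each $Q_j$ and has dimension $m^d$. Write $T_j$ for the average of $T$ over $Q_j$. Then
$$\#\{j:T_j\ne0\}\ge(m-2n)^d,\qquad 0\ne T\in\mathcal T_n. \tag{3}$$
Indeed, $T_j=\tilde T(q_j)$, where $\tilde T$ is obtained by multiplying the $k$th Fourier coefficient of $T$ by $\prod_i\sin(\pi k_ih)/(\pi k_ih)\ne0$. In one variable $\tilde T$ has at most $2n$ zeros, and (3) follows by induction on $d$.

By (3), the moment map is onto on the pixel space. Hence the constant $1$ is an interior point of $\Gamma_n$. It also follows that $m=2n+1$ would suffice for feasibility if negative values were allowed.

## III. EXISTENCE AND CONVERGENCE OF PIXEL ESTIMATES

We begin with an integrated form of the classical sublevel set estimate (cf. [4]).

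*Lemma 1:* For a real trigonometric polynomial $f$ of one variable and $\lambda>0$,
$$\int\big(|f''|-\lambda^2|f|\big)_+\le\frac2\lambda\int|f'''|.$$

*Proof:* Assume $f$ is not constant. The left side equals $\int_0^\infty\mu\{\lambda^2|f|<t<|f''|\}\,dt$. Since $f''$ has a zero, $\{|f''|>t\}$ consists of finitely many proper arcs, say $N(t)$. For all but finitely many $t$, the equation $|f''|=t$ has $2N(t)$ solutions. Thus $2\int_0^\infty N(t)\,dt=\int|f'''|$.

Suppose that the part of one arc where $|f|<t/\lambda^2$ has measure greater than $\ell>0$. It then contains three points with consecutive gaps at least $\ell/2$. The second divided difference of $f$ at these points has modulus at most $8t/(\lambda\ell)^2$. By the mean value theorem its modulus exceeds $t/2$, so $\ell<4/\lambda$. Each arc therefore contributes at most $4/\lambda$, and integration in $t$ finishes the proof. □

In the setting of Example 1, introduce the hat functions and the operator
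$$\Lambda_j(s)=\prod_{i=1}^d\big(1-m|s_i-q_{j,i}|\big)_+,\qquad PT=\sum_jT_j\Lambda_j .$$
They satisfy $\sum_j\Lambda_j=1$ and $\int\Lambda_j=h^d$.

*Lemma 2:* Let $T\in\mathcal T_n$, $0<\varepsilon\le1$ and $R=(|T-PT|-\varepsilon|T|)_+$. With $C$ depending only on $d$,
$$\|R\|_1\le C\varepsilon^{-1/2}r^{-3}\|T\|_1,\qquad \|R\|_\infty\le Cn^dr^{-2}\|T\|_1 .$$

*Proof:* Given $s$, choose $j$ with probability $\Lambda_j(s)$ and then a uniform point of $Q_j$. This represents $PT(s)$ as the expectation of $T(s+\xi)$, where the coordinates of $\xi$ are independent, have mean zero and are bounded by $3h/2<1/n$. In Taylor's formula the linear and mixed quadratic terms have mean zero. Hence
$$|T-PT|\le 2h^2\sum_i|\partial_i^2T|+Ch^3T^*, \tag{4}$$
where $T^*(s)$ is the largest modulus of a third-order derivative of $T$ within distance $1/n$ of $s$.

On a cube $Q\subset\mathbb R^d$ of side $\ell$, the fundamental theorem of calculus in each variable gives
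$$\sup_Q|U|\le\sum_{\nu\in\{0,1\}^d}\ell^{\nu_1+\dots+\nu_d-d}\int_Q|\partial^\nu U| .$$
Take $\ell=2/n$ and use Bernstein's inequality $\|\partial_iU\|_1\le2\pi n\|U\|_1$ for $U\in\mathcal T_n$. We obtain
$$\|T^*\|_1\le Cn^3\|T\|_1,\quad \|T^*\|_\infty\le Cn^{d+3}\|T\|_1,\quad \|\partial_i^2T\|_\infty\le Cn^{d+2}\|T\|_1 .$$
With (4), this proves the bound on $\|R\|_\infty$.

For the other bound put $\lambda^2=\varepsilon/(2dh^2)$. By (4),
$$R\le2h^2\sum_i\big(|\partial_i^2T|-\lambda^2|T|\big)_++Ch^3T^*.$$
Apply Lemma 1 to the $i$th term along lines parallel to the $i$th axis. This gives $\|R\|_1\le C(h^2/\lambda+h^3)n^3\|T\|_1$, as required. □

For a density $x$, define
$$K_n(x)=\sup_{0\ne T\in\mathcal T_n}\frac{\|T\|_1}{\int x|T|},\qquad 
\alpha_n(x)=K_n(x)\inf_{H>0}\Big(\frac H{r^3}+\frac{n^d}{r^2}\int(x-H)_+\Big).$$

*Lemma 3:* If $I_\phi(x)<\infty$ and $\alpha_n(x)\to0$, then the pixel spaces recover $x$.

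*Proof:* Write $\alpha_n=\alpha_n(x)$ and let $n$ be large. For every $H>0$,
$$\int x|T-PT|\le\varepsilon\int x|T|+H\|R\|_1+\|R\|_\infty\int(x-H)_+ .$$
By Lemma 2 with $\varepsilon=\alpha_n^{2/3}$, the left side is at most $\eta_n\int x|T|$, where $\eta_n=C\alpha_n^{2/3}\le1/2$. Put $w_j=\int\Lambda_jx$. Since $|T|\le|PT|+|T-PT|$,
$$\Big|\int x(T-PT)\Big|\le2\eta_n\int x|PT|\le2\eta_n\sum_jw_j|T_j|,\qquad T\in\mathcal T_n .$$

We now apply the Hahn–Banach theorem, as is done in the construction of positive quadrature rules [6]. It provides numbers $|e_j|\le2\eta_n$ such that $\int x(T-PT)=\sum_je_jw_jT_j$ for all $T\in\mathcal T_n$. The function
$$y=\sum_j(1+e_j)\,w_jh^{-d}\,\mathbf 1_{Q_j}$$
is nonnegative and satisfies $\int yT=\int xPT+\int x(T-PT)=\int xT$. So $y\in A_n$. The set $A_n$ is compact and convex, and $x_n$ exists and is unique.

For $|e|\le1$, the number $(1+e)u$ is a convex combination of $u$ with either $0$ or $2u$, the second point having weight $|e|$. By (2), $\phi((1+e)u)\le(1+C|e|)\phi(u)$. Jensen's inequality gives $\sum_jh^d\phi(w_jh^{-d})\le I_\phi(x)$. Consequently,
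$$I_\phi(x_n)\le I_\phi(y)\le(1+C\eta_n)I_\phi(x). \tag{5}$$

The remaining argument follows [9]. By (5) and superlinearity, the $x_n$ are uniformly integrable. Every weak cluster point has the Fourier coefficients of $x$, so both $x_n$ and $(x_n+x)/2$ converge weakly to $x$. Weak lower semicontinuity of $I_\phi$ and (5) now give $I_\phi(x_n)\to I_\phi(x)$ and
$$\int\Delta(x_n,x)\to0,\qquad \Delta(u,v)=\frac{\phi(u)+\phi(v)}2-\phi\Big(\frac{u+v}2\Big).$$
For fixed $v$, the quantity $\Delta(u,v)$ is positive for $u\ne v$ and increases as $u$ moves away from $v$. Thus every subsequence of $x_n$ has a further subsequence converging to $x$ almost everywhere. Vitali's theorem gives convergence in $L_1$. □

In particular, $r_n\to\infty$ suffices for every density between two positive constants.

## IV. LOWER BOUNDS FOR DENSITIES BOUNDED AWAY FROM ZERO

Let $X_\phi$ be the class of densities with $I_\phi(x)<\infty$ and $\operatorname{ess\,inf}x>0$.

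A *spike* is a function $g=H\mathbf 1_E$ with $H>0$. Its *cost* is $\phi(H)\mu(E)$. For bounded $b\ge0$, (2) gives $\phi(b+H)\le\frac12(\phi(2b)+\phi(2H))\le C\phi(H)$. Hence, for $0\le t\le1$,
$$\|tg\|_1\le C\operatorname{cost}(g),\qquad I_\phi(b+tg)\le I_\phi(b)+C\operatorname{cost}(g). \tag{6}$$
The counterexamples are assembled from spikes of small cost by a standard gliding hump argument.

*Lemma 4:* Let $\mathcal B$ be a set of bounded nonnegative functions, let $b_0\in\mathcal B$, and let $G_1,G_2,\dots$ be open in $L_1$. Suppose that for all $b\in\mathcal B$, $N\ge1$ and $\varepsilon>0$ there is $b'\in\mathcal B\cap G_N$ with
$$b'\ge b,\qquad\|b'-b\|_1<\varepsilon,\qquad I_\phi(b')<I_\phi(b)+\varepsilon .$$
Then some $x\ge b_0$ in the $L_1$ closure of $\mathcal B$ has finite entropy and belongs to every $G_N$.

*Proof:* Obtain $b_N$ from $b_{N-1}$ using $\varepsilon=2^{-N}\min(1,\delta_1,\dots,\delta_{N-1})$. Then choose $\delta_N>0$ so that the closed ball of radius $\delta_N$ about $b_N$ lies in $G_N$. The limit $x$ lies in all these balls, and $I_\phi(x)\le I_\phi(b_0)+1$ by Fatou's lemma. □

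We shall usually take
$$G_N=\bigcup_{n>N}(L_1\setminus\Gamma_n), \tag{7}$$
so that $A_n=\emptyset$ infinitely often for the resulting $x$.

Our test polynomials use the Jackson kernel
$$f(t)=\Big(\frac{\sin\pi kt}{k\sin\pi t}\Big)^4,\quad k=\lceil n/2\rceil,\qquad F(s)=\prod_if(s_i)\in\mathcal T_{n-1}.$$
We have $0\le f(t)\le\min(1,(n|t|)^{-4})$, and $f(t)\ge(2/\pi)^4>1/7$ for $|t|\le1/(2n)$. Therefore
$$F\ge7^{-d}\ \text{ on }\ |s|\le\tfrac1{2n},\qquad \int F\le Cn^{-d},\qquad\int|s|^2F\le Cn^{-d-2}. \tag{8}$$

*Lemma 5:* Let $V_n$ be a pixel space and let $b\ge0$ be bounded. There is a spike $g$ of cost at most $C\phi(r^3)/(rn^d)$ with $b+g\notin\Gamma_n$.

*Proof:* Consider
$$T(s)=\big(\sin^2\pi s_1-h^2/25\big)F(s)\in\mathcal T_n .$$
It is nonnegative where $|s_1|\ge h/2$, since $|\sin\pi t|\ge2|t|$. Moreover,
$$\int_{-h/2}^{h/2}\big(\sin^2\pi t-h^2/25\big)f(t)\,dt\ge\frac{h^3}{21}-\frac{h^3}{25}>0 .$$
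As $T$ is a product of functions of one variable, all $T_j$ are nonnegative. Hence $\int Ty\ge0$ for every $y\in\Gamma_n$.

The slab
$$E=\{|s_1|\le h/30,\ |s_i|\le1/(2n)\text{ for }i\ge2\}$$
has measure $1/(15rn^d)$, and $T\le-7^{-d}h^2/40$ on it. By (8),
$$\int T\,(b+H\mathbf 1_E)\le n^{-d-2}\big(C-cHr^{-3}\big).$$
This is negative when $H$ is a sufficiently large constant times $r^3$. The bound on the cost follows from (2). □

*Theorem 1:* For pixel spaces with $m_n>2n$ and $r_n=m_n/n$, the following are equivalent.

a) $\displaystyle\liminf_{n\to\infty}\frac{\phi(r_n^3)}{r_nn^d}>0$.

b) The spaces recover every $x\in X_\phi$.

c) For every $x\in X_\phi$, the set $A_n$ is nonempty for all large $n$.

*Proof:* Assume a), which forces $r_n\to\infty$. Let $x\in X_\phi$, so that $K_n(x)$ is bounded. For large $H$ and $u\ge H$, convexity gives
$$\frac{\phi(u)}u\ge\frac{\phi(H)-\phi(0)}H\ge\frac{\phi(H)}{2H}.$$
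Therefore
$$\int(x-H)_+\le\frac{2H}{\phi(H)}\int_{\{x>H\}}\phi(x)=o\Big(\frac H{\phi(H)}\Big),\qquad H\to\infty .$$
Fix an integer $\ell\ge1$ and take $H=2^{-\ell}r_n^3$. By (2) and a), $H/\phi(H)=O(r_n^2/n^d)$. Thus $\limsup\alpha_n(x)\le C2^{-\ell}$ for every $\ell$, and Lemma 3 gives b).

Clearly b) implies c). If a) fails, Lemma 5 supplies spikes of arbitrarily small cost at arbitrarily large $n$. By (6), Lemma 4 applies to the bounded functions $b\ge1$ and the sets (7). So c) fails. □

*Example 2:* Condition a) says that $m_n^d\ge cD_n$ for some $c>0$ and all large $n$, where
$$D_n=\frac{n^{d(d+2)/2}}{(\log n)^{d/2}}\ \text{ for }\phi_1,\qquad D_n=n^{d+d^2/(3a-1)}\ \text{ for }\phi_a,\ a>1. \tag{9}$$

Below this threshold, convergence is not restored by assuming that all the problems are feasible.

*Theorem 2:* Consider pixel spaces for which $r_n\to\infty$ and condition a) fails. There is $x\in X_\phi$ such that $A_n\ne\emptyset$ for every $n$ and
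$$\limsup_{n\to\infty}\ \min_{y\in A_n}\|y-x\|_1=2\|x\|_1 .$$

*Proof:* Let $\mathcal B$ consist of the bounded $b\ge1$ that are interior to every $\Gamma_n$. By Example 1, $1\in\mathcal B$. Let $G_N$ be the open set of $v\in L_1$ for which there are $n>N$ and $0\ne T\in\mathcal T_n$ with
$$T_j\in\{0\}\cup[1,\infty)\ \text{ for all }j,\qquad\int Tv<1/N. \tag{10}$$

Given $b\in\mathcal B$ and $N$, take from Lemma 5 a spike $g$ of arbitrarily small cost. Put
$$t_k=\max\{t\in[0,1]:b+tg\in\Gamma_k\}>0 .$$
Some $t_k$ is less than $1$. By Lemma 3, $t_k=1$ for all large $k$. If the cost is small enough, also $t_k=1$ for $k\le N$. So $t_k$ attains its minimum at an index $n>N$, and $b+t_ng$ is a boundary point of $\Gamma_n$.

A supporting hyperplane of the moment cone gives $0\ne T\in\mathcal T_n$ with all $T_j\ge0$ and $\int T(b+t_ng)=0$. Scale $T$ so that its nonzero averages are at least $1$. For $t<t_n$ close to $t_n$, the function $b+tg$ satisfies (10). By convexity it is interior to every $\Gamma_k$. In view of (6), Lemma 4 applies. It gives $x\in X_\phi$ lying in every $G_N$ and, by closedness, in every $\Gamma_k$.

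Take $n$ and $T$ as in (10) for $v=x$, and let $Z$ be the union of the pixels with $T_j=0$. By (3), $\mu(Z)\le2d/r_n$. Every $y\in A_n$ satisfies $\int_{S\setminus Z}y\le\int Ty<1/N$. Hence
$$2\|x\|_1\ge\|y-x\|_1=2\int(x-y)_+\ge2\int_{S\setminus Z}x-\frac2N .$$
Let $N\to\infty$. □

For an arbitrary trial space there is no grid against which to place a spike. Instead, we show that a space able to match spikes at all positions must have large dimension. We use the standard inequality (cf. [1])
$$(\operatorname{tr}M)^2\le\operatorname{rank}M\cdot\sum_{i,j}M_{ji}^2. \tag{11}$$
It holds for every real square matrix, because $|\operatorname{tr}M|$ is at most the sum of the singular values.

*Lemma 6:* For each bounded $b\ge0$ there are $c,C>0$ with the following property. If $m>2n$, $r=m/n$, and $V_n$ is any trial space with
$$\dim V_n<c\,m^d\min(1,r^4/n^d),$$
then $b+g\notin\Gamma_n$ for some spike $g$ of cost at most $C\phi(r^{d+2})/m^d$.

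*Proof:* Use the cubes $Q_j$ of Example 1 and a constant $\delta\in(0,1)$ to be chosen. Let $g_j$ have height $(r/\delta)^{d+2}$ on the cube of side $\delta h$ centered at $q_j$. Its mass is
$$\kappa=\frac{r^2}{\delta^2n^d},$$
and its cost has the stated bound once $\delta$ is fixed. Suppose that for every $j$ a nonnegative $y_j\in V_n$ has the moments of $b+g_j$. The matrix $M_{ji}=\int_{Q_i}y_j$ has rank at most $\dim V_n$.

Fix $j$ and move the origin to $q_j$. Put $\rho(s)=\sum_i\sin^2\pi s_i$, so that $4|s|^2\le\rho(s)\le d\pi^2|s|^2$. Both $F(\cdot-q)$ and $\rho F(\cdot-q)$ belong to $\mathcal T_n$. From (8) and $\kappa\delta^2h^2=n^{-d-2}$ we get, for every $q\in S$,
$$\int Fy_j\ge7^{-d}\kappa,\qquad\int F(\cdot-q)\,y_j\le C\kappa, \tag{12}$$
$$\int\rho\,F(\cdot-q)\,y_j\le C_1n^{-d}\big(n^{-2}+|q|^2\big), \tag{13}$$
with $C_1\ge1$ independent of $\delta$.

Outside $Q_j$ we have $\rho\ge h^2$. Thus (13) with $q=0$ gives $\int_{S\setminus Q_j}Fy_j\le C_1\delta^2\kappa$. Choose $\delta^2=7^{-d}/(2C_1)$. By (12) and $F\le1$,
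$$M_{jj}\ge7^{-d}\kappa/2 .$$

The pixels with $|q_i|\le1/n$ are covered by boundedly many cubes of side $1/n$. By (8) and (12), the corresponding entries $M_{ji}$ sum to at most $C\kappa$. If $|q_i|>1/n$, then $\rho\ge|q_i|^2$ on $Q_i$, and (13) with $q=q_i$ gives $M_{ji}\le Cn^{-d}$. The entire row sums to $\|b\|_1+\kappa$. Since $n^{-d}\le\kappa$,
$$\sum_iM_{ji}^2\le C(\kappa^2+n^{-d}).$$
Now (11) gives
$$\dim V_n\ge c\,m^d\frac{\kappa^2}{\kappa^2+n^{-d}}\ge c'\,m^d\min(1,r^4/n^d).$$
This is a contradiction if the constant in the hypothesis is small enough. □

*Theorem 3:* Let $\phi=\phi_1$ with $d$ arbitrary, or let $\phi=\phi_a$ with $d=1$ and $1<a\le5/3$. Let $D_n$ be given by (9). For any trial spaces with
$$\liminf_{n\to\infty}\frac{\dim V_n}{D_n}=0,$$
there is $x\in X_\phi$ such that $A_n=\emptyset$ for infinitely many $n$. Thus, in these cases, pixel spaces attain the smallest possible order of dimension.

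*Proof:* Fix a bounded $b\ge1$ and $\theta\in(0,1)$, and take $m=\lceil\theta D_n^{1/d}\rceil$. Then $m>2n$ for large $n$.

For $\phi_1$ we have $r\sim\theta n^{d/2}/\sqrt{\log n}$. So $r^4/n^d\to\infty$, and the cost in Lemma 6 is at most $Cr^2n^{-d}\log r\le C\theta^2$ for large $n$.

For $\phi_a$ we have $r\sim\theta n^{1/(3a-1)}$, and $r^4/n\ge\theta^4$ because $a\le5/3$. The cost is at most $Cr^{3a-1}/n\le C\theta^2$ for large $n$.

In both cases $C$ is independent of $\theta$, and the hypothesis of Lemma 6 holds for infinitely many $n$. Since $\theta$ is arbitrary, Lemma 4 applies to the bounded functions $b\ge1$ and the sets (7). □

For the remaining pairs $(a,d)$, we do not know whether other trial spaces can improve on pixels.

## V. LOWER BOUNDS FOR DENSITIES WITH ZEROS

In this section $d=1$ and $\phi=\phi_a$ with any $a\ge1$. For $0\le z<1$, let $X_{\phi,z}$ be the class of finite-entropy densities with $\mu\{x=0\}\le z$. Put
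$$\sigma=3-\frac1a,\qquad\gamma(z)=2\operatorname{arcosh}\sec\frac{\pi z}2 .$$
We use the sharp Remez inequality of Tikhonov and Yuditskii [10, Theorem 1.1]. In our notation it states that, for $T\in\mathcal T_n$ and $0<z<1$,
$$\mu\{|T|>1\}\le z\quad\Longrightarrow\quad\|T\|_\infty\le\cosh(n\gamma(z)). \tag{14}$$

For $\gamma>0$, say that a bounded $b\ge0$ has a *γ-gap* if, for some $k\ge1$, there is a nonnegative $W\in\mathcal T_k$ with
$$W\le1\ \text{ on }\{b>0\},\qquad\max W>e^{\gamma k}.$$

*Lemma 7:* Suppose that $\liminf n^{-1}\log\dim V_n<\gamma/\sigma$ and that $b$ has a γ-gap. For every $N$ and $\varepsilon>0$ there are $n>N$ and a spike $g$ of cost less than $\varepsilon$ such that $b+g\notin\Gamma_n$ and $b+g$ has a γ-gap.

*Proof:* Let $W$ attain its maximum $e^{\gamma_1k}$ at $p$, and fix $\gamma_2\in(\gamma,\gamma_1)$. For large $n$ put
$$U=\big(W/W(p)\big)^{\lfloor(n-1)/k\rfloor},\qquad m=\lceil e^{\gamma n/\sigma}\rceil,\qquad h=1/m,\qquad\kappa=m^2e^{-\gamma_2n}.$$
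Then $U\in\mathcal T_{n-1}$, $0\le U\le1=U(p)$, and
$$\int Ub\le Ce^{-\gamma_1n}=o(\kappa h^2).$$
By Bernstein's inequality, $U\ge1/2$ on $J=\{|t-p|\le1/(4\pi n)\}$. This arc contains $\nu\ge m/(7n)$ pixels $Q_j$.

For each of these pixels let $g_j$ be the spike of mass $\kappa$ on the interval of length $h/4$ centered at $q_j$. Its height is $H=4\kappa m\le4m^3$. Since $\phi(H)\le C(1+H^a\log(2+H))$, its cost is at most
$$Ch+Cn\kappa^am^{a-1}=Ch+Cn\big(m^\sigma e^{-\gamma_2n}\big)^a\to0 .$$

Suppose that each $b+g_j$ has the moments of a nonnegative $y_j\in V_n$. For large $n$,
$$\frac\kappa2\le\int Uy_j\le2\kappa,\qquad
\int U(t)\sin^2\pi(t-q_j)\,y_j(t)\,dt\le\Big(\frac{\pi^2}{64}+o(1)\Big)\kappa h^2\le\frac{\kappa h^2}4 .$$
Outside $Q_j$ the squared sine is at least $h^2$. Therefore the nonnegative $\nu\times\nu$ matrix $M_{ji}=\int_{Q_i}Uy_j$ has diagonal entries at least $\kappa/4$ and row sums at most $2\kappa$. By (11),
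$$\dim V_n\ge\frac\nu{64}\ge\frac{e^{\gamma n/\sigma}}{448\,n}.$$
This fails for infinitely many $n$. For each such large $n$, some $b+g_j$ lies outside $\Gamma_n$.

It remains to check the gap. Choose $p'\ne p$ with $W(p')>e^{\gamma k}$. For a fixed large $\ell$, the polynomial
$$\widetilde W(t)=W(t)^\ell\sin^2\pi(t-p)\in\mathcal T_{k\ell+1}$$
exceeds $e^{\gamma(k\ell+1)}$ at $p'$. It is at most $1$ on $\{b>0\}$ and on a neighborhood of $p$. This neighborhood contains $J$ for large $n$, so $b+g_j$ has a γ-gap. □

*Theorem 4:* Let $d=1$, $\phi=\phi_a$, $a\ge1$ and $0\le z<1$. Put
$$\beta(z)=\frac{\gamma(z)}\sigma=\frac{2a}{3a-1}\operatorname{arcosh}\sec\frac{\pi z}2 .$$

a) Pixel spaces with $\liminf n^{-1}\log m_n>\beta(z)$ recover every $x\in X_{\phi,z}$.

b) Let $V_n$ be arbitrary trial spaces and $\beta_*=\liminf n^{-1}\log\dim V_n$. If $\beta_*<\beta(z)$, or if $z=0$ and $\beta_*=0$, then there is $x\in X_{\phi,z}$ with $A_n=\emptyset$ for infinitely many $n$.

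*Proof:* a) Choose $z'\in(z,1)$ with $\beta(z')<\liminf n^{-1}\log m_n$. Choose $\delta>0$ with $\mu\{x<\delta\}<(z+z')/2$. If $\int x|T|=1$, then
$$\mu\{|T|>L\}\le\mu\{x<\delta\}+\frac1{\delta L}\le z'$$
for a large $L$ independent of $T$. By (14), $K_n(x)\le Le^{\gamma(z')n}$.

Take $H=m_n^{1/a}$ and use $\int(x-H)_+\le H^{1-a}\int x^a$. This gives
$$\alpha_n(x)\le Cn^3e^{\gamma(z')n}m_n^{-\sigma}\to0,$$
so Lemma 3 applies.

b) First let $z>0$, and choose $\gamma$ with $\sigma\beta_*<\gamma<\gamma(z)$. Let $b_0$ be the indicator of $\{|t|\ge z/2\}$ and let $\tau_k$ be the Chebyshev polynomial of degree $k$. The polynomial
$$W(t)=\tau_k\Big(\frac{\cos\pi t}{\cos(\pi z/2)}\Big)^2\in\mathcal T_k$$
is at most $1$ on $\{b_0>0\}$, and $W(0)\ge e^{\gamma(z)k}/4$. Taking $k$ large shows that $b_0$ has a γ-gap. By Lemma 7 and (6), Lemma 4 applies to the functions with a γ-gap and the sets (7). The resulting $x\ge b_0$ belongs to $X_{\phi,z}$.

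Now let $z=\beta_*=0$. Let $\mathcal B$ consist of the bounded nonnegative functions that vanish on some open arc. Each has a γ-gap for some $\gamma>0$: take for $W$ a multiple of $1+\cos2\pi(t-p)$, with $p$ the center of the arc. Conversely, a function with a γ-gap vanishes on the nonempty open set $\{W>1\}$.

Intersect the set (7) with the open set $\{v:\mu\{v\le0\}<1/N\}$. Given $b\in\mathcal B$, choose an arc of length less than $1/N$ on which it vanishes, and add a small positive constant outside this arc. Then add a spike from Lemma 7. This verifies the hypothesis of Lemma 4, and the resulting $x$ is positive almost everywhere. □

Since $\beta(z)\to\infty$ as $z\to1$, Theorem 4 also settles the case of all finite-entropy densities on the circle. Pixel spaces recover all of them if $n^{-1}\log m_n\to\infty$, and any trial spaces that do so must satisfy $n^{-1}\log\dim V_n\to\infty$.

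## REFERENCES

[1] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, pp. 3–15, 2009.

[2] J. M. Borwein and A. S. Lewis, "Convergence of best entropy estimates," *SIAM J. Optim.*, vol. 1, pp. 191–205, 1991.

[3] ——, "Strong rotundity and optimization," *SIAM J. Optim.*, vol. 4, pp. 146–158, 1994.

[4] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, pp. 981–1015, 1999.

[5] J. Glaubitz, "Construction and application of provable positive and exact cubature formulas," *IMA J. Numer. Anal.*, doi:10.1093/imanum/drac017; arXiv:2108.02848.

[6] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Math. Comp.*, vol. 70, pp. 1113–1130, 2001.

[7] S. Neumayer, M. Schäfer, and T. Ullrich, "Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature," arXiv:2610.32699, 2026.

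[8] K. Tanaka and A. A. Toda, "Discretizing distributions with exact moments: Error estimate and convergence analysis," *SIAM J. Numer. Anal.*, vol. 53, pp. 2158–2177, 2015.

[9] M. Teboulle and I. Vajda, "Convergence of best ϕ-entropy estimates," *IEEE Trans. Inform. Theory*, vol. 39, pp. 297–301, 1993.

[10] S. Tikhonov and P. Yuditskii, "Sharp Remez inequality," *Constr. Approx.*, vol. 52, pp. 233–246, 2020; arXiv:1809.09726.

[11] A. Visintin, "Strong convergence results related to strict convexity," *Comm. Partial Differential Equations*, vol. 9, pp. 439–466, 1984.

[12] M. W. Wilson, "Necessary and sufficient conditions for equidistant quadrature formula," *SIAM J. Numer. Anal.*, vol. 7, pp. 134–141, 1970.
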